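# The Price of Encoding Each Dimension Separately: Tight Code Lengths for Sample-Trained Breakpoint Encodings in Approximate Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

DET-LSH projects the data, learns breakpoints for each projected dimension from a sample, and stores one symbol per dimension. A query uses these codes to choose $\beta n$ of the $n$ points for verification. We determine how long such codes must be in the worst case. We consider fixed-length codes trained on a random constant fraction (less than one) of the data, a fixed approximation ratio $c$, success probability tending to one, and $\beta\to0$. Our lower bounds hold in dimension $\lceil\log^2(1/\beta)\rceil$, and our upper bounds assume $\beta n\ge\operatorname{polylog}(1/\beta)$.

In this setting, the best directions, breakpoints and query algorithm need
$$(1+o(1))\,\frac{\log_2^2(1/\beta)}{2\log_2c-(1-c^{-2})\log_2e}$$
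bits per point. The Gaussian directions and equi-depth breakpoints of DET-LSH attain this bound if the alphabet sizes decrease geometrically and candidates are suitably ranked. Equal alphabets cost asymptotically twice as much. A quadratic lower bound also holds for arbitrary quantizers on orthogonal blocks of constant dimension, including product quantization with a learned rotation. For that class, we determine the leading constant within a factor of two. In contrast, $O(\log(1/\beta))$ bits suffice when the dimensions may be encoded jointly.

## 1 Introduction

**Background and Problem.** Many indexes for $c$-approximate nearest neighbor ($c$-ANN) search keep a short code for each point. A query filters the dataset with the codes and computes true distances for the survivors. Such an index has two basic costs: the code length $b$, and the fraction $\beta$ of points that must be verified. We study their trade-off on worst-case Euclidean data. Throughout, $\log$ has base two and $\lambda=\log(1/\beta)$.

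**Prior Work.** DET-LSH, due to Wei, Peng, Lee and Palpanas [1], obtains fast indexing by treating every projected dimension on its own. Its *dynamic encoding* cuts each of 64 Gaussian projections into 256 regions, at the quantiles of a 10% sample. The VA-file [5] and iSAX [7] also encode one dimension at a time, and product quantization (PQ) [8, 9] encodes one small block at a time.

**Limitations and Motivation.** The analysis of DET-LSH concerns exact projected distances, whereas its index holds only symbols [1, Sections 5.1 and 6.3.1]. It therefore leaves open how many bits a guarantee requires. It also leaves open whether learned directions, better breakpoints or a better query strategy could shorten the codes. The known lower bounds that we are aware of concern reconstruction error, distance estimation or unrestricted sketches, and do not answer these questions.

**Our Method.** We build a dataset with clusters at many scales. At scale $2^{-u}$, slightly more than $2^u$ clusters are placed so that they are spread evenly in every direction. A dimension needs about $u$ bits before its breakpoints enter a typical one of these clusters. Each cluster holds about $2^{\lambda-u}$ times as many points as a query can verify, so $\Omega(\lambda-u)$ dimensions must enter it. Summing over $u$ gives a triangle of area $\Theta(\lambda^2)$. We then show that dynamic encoding with this triangular allocation works on every dataset.

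Define
$$J=J(c)=\log c-\frac{1-c^{-2}}{2\ln2},\qquad J^+=J^+(c)=\log\frac{c^2}{\sqrt{2c^2-1}}.$$
Table 1 lists the results.

**Table 1: Bits per point, up to factors $1+o(1)$.** Encoders are sample-trained, $c$ and $s$ are fixed, and the success probability is $1-o(1)$. The dimension is $\lceil\lambda^2\rceil$, and $\beta n\ge\lambda^{s+3}$, with $s=1$ except in the third row.

| Encoder | Necessary | Sufficient |
|---|---|---|
| Breakpoints in arbitrary directions | $\lambda^2/(2J)$ | $\lambda^2/(2J)$ |
| The same, with preset equal alphabets | $\lambda^2/J$ | $\lambda^2/J$ |
| Arbitrary functions of orthogonal $s$-dimensional blocks | $\lambda^2/(2sJ^+)$ | $\lambda^2/(2sJ)$ |
| Unrestricted | not studied here | $O(\lambda)$ |

Under the assumptions of Table 1, the paper makes three contributions.

- We find the optimal code length of breakpoint encodings, with its leading constant (Theorems 1 and 3). Relative to dynamic encoding with suitably sized equal alphabets, the largest possible saving is a factor of two. Reallocating the bits achieves it.
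- We prove a quadratic lower bound for arbitrary quantizers on orthogonal blocks (Theorem 4). It is tight within a factor $J^+/J<2$, which tends to one as $c$ grows.
- We show that separate encoding causes the quadratic cost. It disappears when each point may first compute one scale from all of its coordinates (Theorem 2).

## 2 Related Work

### 2.1 Projection-based Filters

SRS [3], PM-LSH [4], DET-LSH [1] and its parallel extension [2] control false candidates through the $\chi^2$ law of projected distances. Our $J$ is the standard Chernoff exponent of that law. The new part of our upper bound is the control of quantization error, with no assumption on the distribution or the spread of the data. Our query tests many prefixes of the projection, an idea that ADSampling [10] uses for unquantized coordinates.

### 2.2 Compact Codes

**Learned quantizers.** Unequal bit allocation is classical, and is usually driven by unequal variances, as in the VA$^+$-file [6]. Our allocation is unequal even though the directions are identically distributed. Liberty, Padaki and Ingber [11] study optimal PQ for Gaussian data. Fang et al. [12] separate vector quantization from product and scalar quantization on sources of low intrinsic dimension. The theorems of both papers concern reconstruction error.

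**Metric sketches.** For polynomial spread and constant accuracy, rounding a random projection takes $O(\log^2n)$ bits per point. Indyk and Wagner [13] answer ANN queries with $O(\log n)$ bits per point by encoding points relative to one another. Indyk, Razenshteyn and Wagner [14] point out the absence of worst-case trade-offs for learned methods such as PQ.

The closest lower bound we know is that of Molinaro, Woodruff and Yaroslavtsev [15]. They show that data-oblivious sketches for distance estimation must pay for every scale. Their result does not cover trained encoders or the verification of candidates. Our summation of information over scales in Theorem 4 follows the spirit of such augmented-indexing arguments.

## 3 Preliminaries

### 3.1 Problem Definition

Let $\mathcal D=(o_1,\dots,o_n)$ consist of distinct points of $\mathbb R^d$. Let $o^*$ be a nearest neighbor of the query $q$. A point $o\in\mathcal D$ is a $c$-ANN if $\|o-q\|\le c\|o^*-q\|$.

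We fix $c>1$, a sampling rate $\gamma\in(0,1)$ and a block size $s\ge1$. Asymptotic notation refers to $\beta\to0$. It may depend on the fixed constants, but is uniform in $n$, $d$, $\mathcal D$ and $q$.

**Definition 1 (Scheme).** A scheme with parameters $n,d,\beta,b$ works as follows.

1. A uniformly random set $S$ of $\lceil\gamma n\rceil$ indices is drawn.
2. From the sampled points and random coins, the scheme chooses an encoder $F:\mathbb R^d\to\{0,1\}^b$.
3. The query algorithm receives $q$, the coins, $S$, the sampled points and all codes $F(o_1),\dots,F(o_n)$. It adaptively reads at most $\beta n$ points and outputs an index.

The scheme has *success probability* $p$ if, for every $\mathcal D$ and $q$, it outputs a $c$-ANN with probability at least $p$.

All maps are measurable. Computation and codebook size are unlimited. Some restriction on training is necessary, since an unlimited codebook trained on all of $\mathcal D$ could store $\mathcal D$.

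**Definition 2 (Breakpoint encoder).** Here $F(o)=(f_1(a_1\cdot o),\dots,f_m(a_m\cdot o))$. The vectors $a_j$ are arbitrary. The function $f_j$ names the interval containing its argument, in a partition of $\mathbb R$ into at most $2^{b_j}$ intervals.

**Definition 3 ($s$-product encoder).** Here $F(o)=(f_1(A_1o),\dots,f_m(A_mo))$. Each matrix $A_j$ has at most $s$ rows, and all the rows together are orthonormal. The function $f_j$ is arbitrary and takes at most $2^{b_j}$ values.

In both definitions, the $b_j$ are nonnegative integers with $\sum_jb_j\le b$, and every ingredient may be learned. The *allocation* $(b_1,\dots,b_m)$ is *preset* if it depends on neither the sample nor the coins.

DET-LSH uses a breakpoint encoder with preset equal alphabets and $\gamma=0.1$. Its trees are functions of the codes, so Definition 1 includes them. PQ and optimized PQ are product encoders. PQ applied to residuals from a coarse full-dimensional quantizer is not.

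To compare $J$ and $J^+$, put $x=1-c^{-2}$. Then
$$(2\ln2)J=\sum_{k\ge2}\frac{x^k}k,\qquad (2\ln2)J^+=2\sum_{k\ge2\text{ even}}\frac{x^k}k.$$
The second sum exceeds the first by $x-\ln(1+x)\in(0,1)$. Hence $J<J^+<2J$, and $J^+/J\to1$ as $c\to\infty$.

### 3.2 Probabilistic Tools

**Fact 1 ([16]).** Let $Y$ be $\chi^2(k)/k$. Alternatively, let $Y$ be $D/k$ times the squared length of the projection of a unit vector onto a uniformly random $k$-dimensional subspace of $\mathbb R^D$, where $k<D$. Then $\Pr[Y\le t]$ for $t<1$, and $\Pr[Y\ge t]$ for $t>1$, are at most $e^{k(1-t+\ln t)/2}$. For $t=c^{-2}$, this bound equals $2^{-kJ}$.

**Fact 2 (Vapnik–Chervonenkis inequality [17, Theorem 12.5]).** Suppose that a family of sets cuts at most $\Gamma$ subsets out of any $M$ points. Draw $M$ i.i.d. points. With probability at least $1-8\Gamma e^{-M\delta^2/32}$, the empirical and true measures of every set in the family differ by at most $\delta$.

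**Fact 3 ($\epsilon$-nets [18]).** Take a family of bounded VC dimension and $N$ i.i.d. points. With probability at least $1-\delta$, every set in the family that misses all the points has measure $O(\log(2N/\delta)/N)$.

## 4 Triangular Dynamic Encoding

Set
$$\Delta=\lambda^{4/5},\qquad \eta=\lambda^{-1/4},\qquad k_0=\lceil\lambda^{3/4}\rceil,\qquad m=\left\lfloor\frac{\lambda+\Delta}{sJ}\right\rfloor.$$
Choose integers $b_1,\dots,b_m$ with
$$\lambda+\Delta-jsJ\le b_j\le2\lambda.\tag{1}$$
The smallest choice is the *triangular allocation*. Its total is $\lambda^2/(2sJ)+O(\lambda^{9/5})$.

### 4.1 Encoding Phase

For each $j$, we choose an $s\times d$ matrix $A_j$ and a partition of $\mathbb R^s$ into at most $2^{b_j}$ regions. The $j$-th symbol of $o$ names the region containing $A_jo$.

**Breakpoint version ($s=1$).** The $A_j$ are independent standard Gaussian rows. We place equi-depth breakpoints, so that each interval contains at most $\lceil|S|2^{-b_j}\rceil$ projected sample points. The two outer intervals are unbounded. This is the dynamic encoding of [1] with a different allocation.

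**Product version ($d\ge\lambda^2$).** The $A_j$ are consecutive blocks of rows of a uniformly random orthogonal matrix, multiplied by $\sqrt d$. This factor can be absorbed into $f_j$.

For block $j$, draw $N=\min\{|S|,\lfloor2^{b_j}/C_s\rfloor\}$ independent uniform data points, where $C_s$ is a large constant. These draws can be made from $S$: choose the pattern of repetitions first, and fill it with distinct members of $S$ in random order. Call the projections of these points *sites*.

Build the compressed quadtree of the sites in an enclosing cube [19]. Each of its regions is either a dyadic cube with at most one site, or a difference of two nested dyadic cubes with no site. Together with the exterior of the root, there are at most $C_sN$ regions. If $N=0$, use a single region.

### 4.2 Query Phase

Let $\delta_j(o)$ be the distance from $A_jq$ to the region named by the $j$-th symbol of $o$. This is the lower bound distance used in [1], restricted to one block.

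> **Algorithm 1: $c$-ANN Query**
> 1. For each $o$, compute $\displaystyle\operatorname{score}(o)=\max_{k_0\le k\le m}\frac1{ks}\sum_{j\le k}\delta_j(o)^2$.
> 2. Read the $\lfloor\beta n\rfloor$ points of smallest score.
> 3. Return the one closest to $q$.

The algorithm needs no search radius.

## 5 Theoretical Analysis

### 5.1 Quality Guarantee

**Lemma 1.** In both versions, the $j$-th partition has the following properties.

1. The largest number of projected data points in a region has expectation $O(\lambda^2(n2^{-b_j}+1))$.
2. For all $R\ge w>0$, a ball of radius $R$ meets $O((R/w)^s)$ regions of diameter greater than $w$.

*Proof.* Condition on $A_j$. Almost surely, the projected points are distinct.

Consider the breakpoint version. Put $h=\lceil|S|2^{-b_j}\rceil$ and $t=\lceil8\lambda^2h/\gamma\rceil$. Split the sorted projections into consecutive runs of $t$ points and a remainder. There are at most $2^{b_j}\le2^{2\lambda}$ full runs.

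A full run contains at least $8\lambda^2h$ sample points in expectation. By the Chernoff bound for sampling without replacement, it contains at most $h$ with probability at most $e^{-\lambda^2}$. If this happens for no run, then no region contains a full run, so every region has fewer than $2t$ points. The expected maximum is thus at most $2t+n2^{2\lambda}e^{-\lambda^2}$, which proves (1). Property (2) holds for any family of disjoint intervals.

Consider the product version. A region with its site removed misses all sites, and such sets lie in a family of bounded VC dimension. Fact 3 with $\delta=2^{-2\lambda}$ bounds the expected maximum by $O(\lambda n/N)+1+n2^{-2\lambda}$. This proves (1), which is immediate when $N=0$.

For (2), if the root has diameter at most $w$, only the exterior counts. Otherwise, take the dyadic grid whose cubes have diameter in $(w/2,w]$. Suppose that an interior region of diameter greater than $w$ meets a grid cube $Q$. Then its outer cube strictly contains $Q$. Two such regions cannot both meet $Q$, because the smaller outer cube would lie in the part removed from the larger one. The ball meets $O((R/w)^s)$ grid cubes. ∎

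**Lemma 2.** Fix $v\ne0$, and let $E_k$ be the event
$$\sum_{i\le k}\|A_iv\|^2\le(1+2\eta)^2ks\|v\|^2/c^2.$$
Then $\Pr[E_k]\le2^{-ks(J-O(\eta))}$. For $j>k$, the same bound holds conditionally on $A_j$, except on a set of values of $A_j$ of probability at most $\beta^2$.

*Proof.* The unconditional bound follows from Fact 1. In the breakpoint version, independence gives the conditional bound.

In the product version, let $v'$ be the component of $v$ orthogonal to the rows of $A_j$. By Fact 1, $\|v'\|^2\ge(1-\eta)\|v\|^2$ except with probability $e^{-\Omega(\eta d)}\le\beta^2$. Given $A_j$, the first $k$ blocks span a uniformly random subspace of the orthogonal complement of its rows. Apply Fact 1 to $v'$ in that complement, with $t=(1+2\eta)^2/((1-\eta)c^2)$. ∎

**Theorem 1.** Suppose that $\beta n\ge\lambda^{s+3}$ and that (1) holds. In both versions, Algorithm 1 succeeds with probability $1-o(1)$. In particular, the following code lengths suffice:

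- $(1+o(1))\lambda^2/(2J)$ for breakpoint encoders, in any dimension;
- $(1+o(1))\lambda^2/J$ for breakpoint encoders with preset equal alphabets, in any dimension;
- $(1+o(1))\lambda^2/(2sJ)$ for $s$-product encoders, when $d\ge\lambda^2$.

*Proof.* Let $r=\|o^*-q\|$. If this is zero, take instead $r>0$ so small that all other points are farther than $cr$ from $q$. Call $o$ *far* if $\|o-q\|>cr$. Every point that is not far is a $c$-ANN. Say that $o$ *passes* if $\operatorname{score}(o)\le(1+\eta)^2r^2$.

Since $\delta_j(o^*)\le\|A_j(o^*-q)\|$, Fact 1 shows that $o^*$ passes except with probability $me^{-\Omega(k_0\eta^2)}=o(1)$.

We next count the far points that pass. Let $W_j$ be the set of points whose $j$-th region has diameter greater than $\eta r$ and meets the ball of radius $2r\sqrt{ms}$ around $A_jq$. Lemma 1 gives
$$\mathbb E|W_j|=O\big(\lambda^{2+3s/4}(n2^{-b_j}+1)\big).$$
The set $W_j$ depends on the matrices only through $A_j$. Put $W_{m+1}=\mathcal D$.

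Suppose that a far point $o$ passes, and let $j$ be the first index with $o\in W_j$. Passing implies $\delta_i(o)<2r\sqrt{ms}$ for all $i$. So, for $i<j$, the $i$-th region of $o$ has diameter at most $\eta r$, and
$$\|A_i(o-q)\|\le\delta_i(o)+\eta r.$$
If $j-1\ge k_0$, the triangle inequality now shows that $E_{j-1}$ holds for $v=o-q$.

For $j\le m$, condition on $A_j$, the sample and the draws of the sites. By Lemma 2, the probability that $o$ passes with first index $j$ is at most $\pi_j\Pr[o\in W_j]+\beta^2$, where
$$\pi_j=\min\big\{1,\;2^{-jsJ+O(\lambda^{3/4})}\big\}.$$
Here we used $m\eta=O(\lambda^{3/4})$, and chose the implied constant so that $\pi_j=1$ for $j\le k_0$. For $j=m+1$, the unconditional part of Lemma 2 gives the bound $\pi_{m+1}$.

We have $\sum_j\pi_j=O(\lambda^{3/4})$ and $(m+1)sJ\ge\lambda+\Delta$. Together with (1), these bound the expected number of far points that pass by
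$$\sum_{j\le m+1}\pi_j\,\mathbb E|W_j|+m\beta^2n\;\le\;\beta n\,2^{-\Delta+O(\lambda^{3/4})}+O\big(\lambda^{2+3(s+1)/4}\big)+m\beta^2n=o(\beta n).$$

By Markov's inequality, with probability $1-o(1)$, the point $o^*$ passes and fewer than $\lfloor\beta n\rfloor$ far points do. Then some point that is read is not far. The code lengths follow from the triangular allocation and from the allocation $b_j=\lceil\lambda+\Delta\rceil$. ∎

### 5.2 Comparison with Joint Encoding

The next construction shows that Definition 1 alone does not force quadratic length. It combines known ideas: fixed-scale binary sketches [20], the hash functions of [21], and encoding relative to a nearby point [8, 13].

**Theorem 2.** If $\beta n\ge\lambda^4$, then in any dimension there is a scheme with an unrestricted encoder, $b=O(\lambda)$, and success probability $1-o(1)$.

*Proof.* Let $Z$ consist of $\lceil\lambda/\beta\rceil$ randomly chosen sample points. For each integer $e$, draw $b$ functions
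$$x\mapsto g(\lfloor2^{-e}a\cdot x+u\rfloor).$$
Here $a$ is standard Gaussian, $u$ is uniform on $[0,1]$, and $g:\mathbb Z\to\{0,1\}$ is uniformly random. All choices are independent. Points at distance $2^et$ disagree on one such function with probability $\psi(t)=\frac12\mathbb E\min\{1,t|G|\}$, where $G\sim\mathcal N(0,1)$. The function $\psi$ is continuous, strictly increasing and below $1/2$.

Encode $o\notin Z$ with the functions of scale $e(o)=\lfloor\log\operatorname{dist}(o,Z)\rfloor$. The codes of points in $Z$ are ignored.

A query computes $R=\operatorname{dist}(q,Z)$ and tries the $O(1)$ scales with $(1-1/c)R/2\le2^e\le2R$. At scale $e$, it accepts the codes whose relative Hamming distance from its own scale-$e$ code is at most
$$\tfrac12\big(\psi(2^{-e}R/c)+\psi(2^{-e}R)\big).$$
It reads up to $\beta n$ accepted points, and returns the best among these and $Z$.

Condition on $Z$. If $R\le c\|o^*-q\|$, the answer is correct. Otherwise, the triangle inequality shows that $e(o^*)$ is among the scales tried. The two values of $\psi$ in the threshold differ by at least a positive constant, because $2^{-e}R$ lies in a fixed compact subset of $(0,\infty)$.

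By Hoeffding's inequality, a suitable $b=O(\lambda)$ makes the query accept $o^*$ with probability at least $1-\beta^2$. It also makes the query accept each point at distance at least $R$ with probability $O(\beta^2)$. This includes points encoded at another scale, whose bits disagree with probability $1/2$.

Finally, the expected number of points closer than $R$ is at most $n/|Z|=o(\beta n)$. So all accepted points are read with probability $1-o(1)$. ∎

## 6 Lower Bounds

In this section, $d=\lceil\lambda^2\rceil$ and $n\ge1/\beta$. We fix a success probability $p>\gamma$ and write
$$p'=\frac{p-\gamma}{1-\gamma}.$$

### 6.1 A Dataset with Clusters at Every Scale

Fix $\varepsilon\in(0,1/10)$ and $c_1>c$. At the end, we let $\varepsilon\to0$ and $c_1\to c$. The construction has two settings.

| Setting | Block size | $\xi$ | $\rho$ | $\zeta$ | $\tau$ |
|---|---|---|---|---|---|
| Breakpoint | $s=1$ | $0$ | $0$ | $c_1^{-2}$ | $1/2$ |
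| Product | $s$ | $1$ | $1-c_1^{-2}$ | $1-\rho^2$ | $\sqrt\zeta$ |

Put
$$\sigma_i=\tau^i/4,\qquad\theta_i=(1-2\varepsilon)\lambda-s\log(1/\sigma_i).$$
The *levels* are the integers $i\ge0$ with $\theta_i\ge0$. Their number $\ell$ is $\Theta(\lambda)$. Level $i$ has $M_i=\lceil2^{\varepsilon\lambda}\sigma_i^{-s}\rceil$ clusters.

For a cluster $\kappa$ of scale $\sigma=\sigma_i$, independently draw $U_\kappa\sim\mathcal N(0,(1-\sigma^2)I_d)$ and $V_\kappa\sim\mathcal N(0,I_d)$. Define its background law, its planted law and its query by
$$B_\kappa=\mathcal N(U_\kappa,\sigma^2I_d),\qquad P_\kappa=\mathcal N(U_\kappa+\rho\sigma V_\kappa,\zeta\sigma^2I_d),\qquad q_\kappa=U_\kappa+\xi\sigma V_\kappa.$$
Its *hole* is the closed ball around $q_\kappa$ of radius $R_\kappa=\sigma\sqrt{(1+\xi^2)dc/c_1}$. Let $\mathcal H$ be the union of all holes.

For each level and each $s'\le s$, cut the box
$$\Omega=[-\lambda/\sigma,\lambda/\sigma]^{s'}\times[-\lambda,\lambda]^{s'}$$
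into *cells* by a grid of side $\lambda^{-10}$. The exterior of $\Omega$ is one more cell.

**Lemma 3.** For large $\lambda$, the vectors $U_\kappa,V_\kappa$ can be fixed so that the following hold.

1. Every cluster satisfies $B_\kappa(\mathcal H)\le\beta^2$, $\;P_\kappa[\|X-q_\kappa\|>R_\kappa/c]\le\beta^2$ and $\|V_\kappa\|\le2\lambda$.
2. Take any level and any matrix $A$ with $s'\le s$ orthonormal rows. For a uniform cluster $\kappa$ of that level, consider the cell containing $(AU_\kappa/\sigma,AV_\kappa)$. Its law is within total variation distance $2^{-\varepsilon\lambda/3}$ of the corresponding law for a fresh Gaussian pair $(U,V)$.

*Proof.* We first average over the random vectors. Then $X-q_\kappa$ is a centered isotropic Gaussian. Its coordinate variance is $(1+\xi^2)\sigma^2$ under $B_\kappa$. Under $P_\kappa$, it is
$$((\xi-\rho)^2+\zeta)\sigma^2=(1+\xi^2)\sigma^2/c_1^2.$$
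By Fact 1, a background point lies in its own hole with probability $e^{-\Omega(d)}$. The same bound holds for a planted point being farther than $R_\kappa/c$, and for $\|V_\kappa\|>2\lambda$.

After averaging, a background point is standard Gaussian and independent of the other holes. These have radius at most $\sqrt d/2$. A ball has the largest standard Gaussian measure when it is centered, so each is hit with probability $e^{-\Omega(d)}$. There are $2^{O(\lambda)}$ pairs of clusters, and $d\ge\lambda^2$. Markov's inequality gives (1) with probability $1-o(1)$.

For (2), fix the level and $s'$. Consider the sets of pairs $(U,V)$ for which $(AU/\sigma,AV)$ lies in a given union of cells, with both $A$ and the union varying. There are $W\le\lambda^{O(1)}\sigma^{-s}$ cells.

For any $M_i$ pairs, their cells are determined by the signs of $2^{O(\lambda)}$ affine functions of the at most $sd$ entries of $A$. The resulting hyperplane arrangement has $2^{O(\lambda sd)}$ faces. So Fact 2 applies with $\Gamma=2^{W+O(\lambda^3)}$. For $\delta=2^{-\varepsilon\lambda/3}$, we have
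$$M_i\delta^2\ge2^{\varepsilon\lambda/3}\sigma^{-s},$$
which exceeds $\log\Gamma$ by a factor $2^{\Omega(\lambda)}$. A union bound over the levels and $s'$ gives (2) with probability $1-o(1)$. ∎

Fix such vectors. Note that a fresh pair falls outside $\Omega$ with probability $O(e^{-\lambda^2/2})$.

The random *base dataset* gives each cluster of level $i$ a set of $\nu_i=\lfloor n/(\ell M_i)\rfloor$ indices. Its points are drawn independently from $B_\kappa$ conditioned on avoiding $\mathcal H$. Any remaining indices receive distinct fixed points outside $\mathcal H$. For large $\lambda$,
$$\nu_i\ge\beta n\,2^{\theta_i+\varepsilon\lambda}/(4\ell).\tag{2}$$

### 6.2 What a Successful Code Must Reveal

For an encoder $F$, let
$$\Lambda_\kappa(z)=\frac{P_\kappa[F(X)=z]}{B_\kappa[F(X)=z]},\qquad\omega_\kappa(F)=P_\kappa\big[\Lambda_\kappa(F(X))>2^{\theta_i}\big],$$
where $i$ is the level of $\kappa$. We ignore codes whose preimage has measure zero. Let $\bar\omega_i(F)$ be the average of $\omega_\kappa(F)$ over level $i$.

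**Lemma 4.** Suppose that a scheme has success probability $p$, and let $F$ be its encoder on the base dataset. Then $\mathbb E\,\bar\omega_i(F)\ge p'-o(1)$, uniformly over the levels.

*Proof.* Fix a cluster $\kappa$ of level $i$, and choose one of its indices $t$ uniformly. Replace $o_t$ by $X\sim P_\kappa$ and ask the query $q_\kappa$. By Lemma 3, $t$ is the only correct answer except with probability $\beta^2$. We count the output as one more read, so success requires reading $t$.

The event $t\in S$ has probability $\gamma+o(1)$. On its complement, condition on $t$, $S$, the coins and all other points. This fixes the encoder, which is the same as on the base dataset.

Until the algorithm reads $t$, it sees that point only through its code. So the indicator that it reads $t$ is a function $g$ of that code. Splitting according to whether $\Lambda_\kappa>2^{\theta_i}$ gives
$$\mathbb E_{P_\kappa}g(F(X))\le\omega_\kappa(F)+2^{\theta_i}\mathbb E_{B_\kappa}g(F(X))\le\omega_\kappa(F)+2^{\theta_i}\Big(\mathbb E_{B_\kappa}[g(F(X))\mid X\notin\mathcal H]+\beta^2\Big).$$

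Multiply by the indicator of $t\notin S$ and average. The last expectation then contributes at most the probability of reading $t$ on the base dataset. That execution is independent of $t$, so this probability is at most $(\beta n+1)/\nu_i$. By (2),
$$2^{\theta_i}\big((\beta n+1)/\nu_i+\beta^2\big)=o(1).$$

The first term becomes $\mathbb E[\omega_\kappa(F)T]$, where $T$ is the fraction of the cluster's indices outside $S$. The variable $T$ has mean $1-\gamma+o(1)$ and variance at most $1/\nu_i=o(1)$. Therefore
$$p\le\gamma+(1-\gamma)\,\mathbb E\,\omega_\kappa(F)+o(1).$$
Averaging over $\kappa$ proves the lemma. ∎

The random encoder in Lemma 4 is the same at every level. This allows us to add up the requirements of the levels.

### 6.3 Breakpoint Encoders

Use the breakpoint setting. Write $J_1=J(c_1)$ and $u_i=\log(1/\sigma_i)=i+2$. Discard the dimensions with $b_j=0$ or $a_j=0$, and normalize the other directions. Call dimension $j$ *fine* at level $i$ if $b_j>u_i-\varepsilon\lambda$, and *coarse* otherwise. Let $K_i$ be the number of fine dimensions.

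**Lemma 5.** Let $F$ be a breakpoint encoder with $b\le\lambda^3$. If $K_iJ_1\le\theta_i-\varepsilon\lambda$, then $\bar\omega_i(F)=o(1)$, uniformly in $F$ and $i$.

*Proof.* Write $\sigma=\sigma_i$ and $\theta=\theta_i$. Call a cluster *clear* if, for every coarse $j$, the value $a_j\cdot U_\kappa$ is farther than $\lambda\sigma$ from all breakpoints of $f_j$.

A coarse dimension has at most $2^{-\varepsilon\lambda}/\sigma$ breakpoints. Divide them by $\sigma$, take their $\lambda$-neighborhood, and enlarge it to whole grid intervals. The result has length at most $(2\lambda+2)2^{-\varepsilon\lambda}/\sigma$. For a fresh $U$, the density of $a_j\cdot U/\sigma$ is at most $\sigma$. By Lemma 3(2), the fraction of clusters that are not clear is at most
$$\lambda^3\Big((2\lambda+2)2^{-\varepsilon\lambda}+O(e^{-\lambda^2/2})+2^{-\varepsilon\lambda/3}\Big)=o(1).$$

Fix a clear cluster. Let $\tilde F$ be $F$ with every coarse symbol frozen at its value on $U_\kappa$. Both $P_\kappa$ and $B_\kappa$ have mean $U_\kappa$ and coordinate variance at most $\sigma^2$. Under either law, $F\ne\tilde F$ with probability at most $2\lambda^3e^{-\lambda^2/2}\le\beta\le2^{-\theta}$.

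Let $\mathcal A=\{z:\Lambda_\kappa(z)>2^\theta\}$. Then $B_\kappa[F\in\mathcal A]\le2^{-\theta}$, and so $B_\kappa[\tilde F\in\mathcal A]\le2^{1-\theta}$.

The map $\tilde F$ depends only on the orthogonal projection onto the span of the fine directions. This span has some dimension $k\le K_i$. Under $P_\kappa$, the logarithm of the ratio of the two projected densities is distributed as
$$Y=k\log c_1-\frac{1-c_1^{-2}}{2\ln2}\,\chi^2(k).$$
Its mean is $kJ_1\le\theta-\varepsilon\lambda$, and its variance is $O(k)=O(\lambda)$. By Chebyshev's inequality,
$$\omega_\kappa(F)\le\beta+\Pr[Y>\theta-\varepsilon\lambda/2]+2^{\theta-\varepsilon\lambda/2}\,2^{1-\theta}=o(1).\qquad∎$$

**Theorem 3.** Let $d=\lceil\lambda^2\rceil$ and $n\ge1/\beta$. Consider a scheme with breakpoint encoders and constant success probability $p>\gamma$.

1. Its code length satisfies $b\ge(p'-o(1))\lambda^2/(2J)$.
2. Suppose that its allocation is preset and $b\le\lambda^3$. Sort it as $b_1\ge b_2\ge\cdots$, with $b_j=0$ for $j>m$. Then, uniformly in $j$,
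$$b_j\ge\lambda-jJ-o(\lambda).$$
3. Every preset allocation has $b\ge(1-o(1))\lambda^2/(2J)$. Every preset allocation with equal alphabets has $b\ge(1-o(1))\lambda^2/J$.

*Proof.* We may assume $b\le\lambda^3$ throughout. Lemmas 4 and 5 give, at every level,
$$\Pr\big[K_iJ_1>(1-3\varepsilon)\lambda-u_i\big]\ge p'-o(1).\tag{3}$$

Among the levels with $u_i\ge\varepsilon\lambda$, dimension $j$ is fine at no more than $b_j$ of them. Therefore
$$b\ge\sum_{i:\,u_i\ge\varepsilon\lambda}\mathbb EK_i\ge(p'-o(1))\frac{(1-4\varepsilon)^2\lambda^2}{2J_1}.$$
Since $\varepsilon$ and $c_1-c$ can be arbitrarily small, part 1 follows.

For a preset allocation, $K_i$ is at most the deterministic number of indices $j$ with $b_j\ge1$ and $b_j>u_i-\varepsilon\lambda$. As $p'>0$, inequality (3) forces this number to exceed $((1-3\varepsilon)\lambda-u_i)/J_1$ at every level.

Given $j$, put $u=\lfloor(1-3\varepsilon)\lambda-jJ_1\rfloor$. If $u\ge2$, then $u=u_i$ for some level, and more than $j$ indices are counted at that level. Hence
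$$b_j\ge(1-4\varepsilon)\lambda-jJ_1-1.$$
If $u<2$, the right side is negative for large $\lambda$, so the inequality still holds. Only $j\le\lambda/J$ matters in part 2, which follows on letting $\varepsilon\to0$ and $c_1\to c$.

Summing part 2 gives the first claim of part 3. Part 2 also gives $b_1\ge(1-o(1))\lambda$ and $m\ge(1-o(1))\lambda/J$. Their product gives the second claim. ∎

The condition $p>\gamma$ includes the values $p=1/2-1/e$ and $\gamma=0.1$ of [1]. Part 2 and condition (1) agree up to $o(\lambda)$ bits in each dimension. So the triangular shape itself is forced on any optimal preset allocation.

### 6.4 Product Encoders

A general $f_j$ can reach a fine scale with very few bits, for example by storing one low-order digit. We therefore measure information instead of counting breakpoints. We first show that this information varies slowly with the position of a cluster, however irregular $f_j$ is. Use the product setting.

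**Lemma 6.** Let $f$ be a function on $\mathbb R^{s'}$, $s'\le s$, with finitely many values. Let $\phi_f(x,v)$ be the Kullback–Leibler divergence of the law of $f(X)$ from that of $f(X')$, where
$$X\sim\mathcal N(x+\rho v,\zeta I),\qquad X'\sim\mathcal N(x,I).$$
Then $\phi_f$ and $\|\nabla\phi_f\|$ are $O(1+\|v\|^2)$, with constants independent of $f$ and $x$.

*Proof.* We use natural logarithms in this proof, and regard $\phi_f$ as a function of $x$ and $y=x+\rho v$. Put $p_z=\Pr[f(X)=z]$, $\tilde p_z=\Pr[f(X')=z]$ and $\Lambda(z)=p_z/\tilde p_z$. After removing values with null preimage, these functions are positive and smooth.

Completing the square, with $1-\zeta=\rho^2$, bounds the ratio of the two Gaussian densities by $\zeta^{-s/2}e^{\|v\|^2/2}$. Thus $\ln\Lambda\le O(1+\|v\|^2)$, which bounds $\phi_f$. Also, $\Pr[\ln\Lambda(f(X))<-t]\le e^{-t}$ for $t\ge0$. So $\ln\Lambda(f(X))$ has $L^2$ norm $O(1+\|v\|^2)$.

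Since $\sum_z\nabla_yp_z=0$,
$$\nabla_y\phi_f=\mathbb E\big[\zeta^{-1}(X-y)\ln\Lambda(f(X))\big].$$
The Cauchy–Schwarz inequality gives the required bound on this gradient.

Next, $\nabla_x\phi_f=-\sum_zp_z\mu_z$, where $\mu_z=\mathbb E[X'-x\mid f(X')=z]$. For a unit vector $w$, two applications of Jensen's inequality give
$$\sum_zp_z\,(w\cdot\mu_z)-\phi_f\le\ln\sum_z\tilde p_ze^{w\cdot\mu_z}\le\ln\mathbb Ee^{w\cdot(X'-x)}=\tfrac12.$$
Hence $\|\nabla_x\phi_f\|\le\phi_f+1/2$. Returning to the variables $(x,v)$ changes only the constants. ∎

**Theorem 4.** Let $d=\lceil\lambda^2\rceil$ and $n\ge1/\beta$. Every scheme with $s$-product encoders and constant success probability $p>\gamma$ has
$$b\ge(p'-o(1))\frac{\lambda^2}{2sJ^+}.$$

*Proof.* Fix an $s$-product encoder $F$. Let $D_\kappa=\mathbb E_{P_\kappa}\log\Lambda_\kappa(F(X))$, and let $\bar D_i$ be its average over level $i$. Write $\sigma=\sigma_i$.

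The blocks are orthogonal, so their symbols are independent under both $P_\kappa$ and $B_\kappa$. Hence
$$D_\kappa=\sum_j\phi_{f_j(\sigma\,\cdot)}(A_jU_\kappa/\sigma,\;A_jV_\kappa).$$

By Lemma 6, each function in this sum varies by $O(\lambda^{-8})$ on a cell inside $\Omega$. It is nonnegative. It is $O(\lambda^2)$ both on $\Omega$ and at every cluster, since $\|V_\kappa\|\le2\lambda$. By Lemma 3(2), its average over the level therefore exceeds its expectation for a fresh pair $(U,V)$ by at most
$$O(\lambda^{-8})+O(\lambda^2)\big(2^{-\varepsilon\lambda/3}+e^{-\lambda^2/2}\big)=O(\lambda^{-8}).$$

To compute that expectation, define the conditional entropy
$$h_j(\sigma)=H\big(f_j(A_j(U+\sigma G))\mid U\big),$$
where $U\sim\mathcal N(0,(1-\sigma^2)I_d)$ and $G\sim\mathcal N(0,I_d)$ are independent. It lies in $[0,b_j]$.

Given $U$, the background law is the average of the planted laws over $V$, because $\rho^2+\zeta=1$. So the expected divergence equals the entropy of the planted symbol given $U$, minus its entropy given $(U,V)$. The first entropy is $h_j(\sigma_i)$.

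The planted law has coordinate variance $\zeta\sigma_i^2=\sigma_{i+1}^2$. Its center $U+\rho\sigma_iV$ has law $\mathcal N(0,(1-\sigma_{i+1}^2)I_d)$. So the second entropy is $h_j(\sigma_{i+1})$.

The sum over the levels now telescopes. There are at most $d$ blocks, so
$$\sum_i\bar D_i\le\sum_j\big(h_j(\sigma_0)-h_j(\sigma_\ell)\big)+O(d\ell\lambda^{-8})\le b+o(1).\tag{4}$$

Under $P_\kappa$, the negative part of $\log\Lambda_\kappa$ has expectation at most $\mathbb E[1/\Lambda_\kappa]=1$. Markov's inequality for the positive part gives $\theta_i\omega_\kappa(F)\le D_\kappa+1$. With (4), this yields
$$\sum_i\theta_i\bar\omega_i(F)\le b+O(\lambda)$$
for every $s$-product encoder $F$.

Take expectations over the trained encoder and apply Lemma 4. Consecutive values of $\theta_i$ differ by $s\log(1/\tau)=sJ^+(c_1)$. Hence
$$b\ge(p'-o(1))\sum_i\theta_i-O(\lambda)=(p'-o(1))\frac{(1-2\varepsilon)^2\lambda^2}{2sJ^+(c_1)}.$$
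Letting $\varepsilon\to0$ and $c_1\to c$ completes the proof. ∎

For success probability $1-o(1)$, we may take $p'$ arbitrarily close to one. Theorems 1–4 then give every bound in Table 1.

## 7 Conclusions

We have determined the worst-case code length of sample-trained breakpoint encodings to first order. Under the assumptions of Table 1, the best candidate fraction for $b$ bits is $2^{-(1+o(1))\sqrt{2Jb}}$, while joint encoding achieves $2^{-\Omega(b)}$. For example, verifying $\sqrt n$ points requires $\Theta(\log^2n)$ bits per point with breakpoints or constant-size orthogonal blocks, and only $O(\log n)$ bits with joint encoding. Among breakpoint encodings, DET-LSH's rules for choosing directions and breakpoints are already optimal. Its equal alphabets lose a factor of two.

The results are asymptotic and do not assess a particular setting such as $\beta=0.1$. The lower bounds concern fixed-length codes, so they do not exclude compressing the list of codes as a whole. Two questions remain open: the exact constant for product encoders, and whether the quadratic bound extends to arbitrary functions of non-orthogonal projections.
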